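# The Price of Arbitrary Noise in Causal Discovery on Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard methods for ordering the variables of a nonlinear additive noise model with unknown noise begin by regressing each variable on the others. We determine how many samples the ordering itself requires. Let $K$ count the cells on which the mechanisms are roughly constant, so that regression needs $\Omega(K)$ samples. For bounded mechanisms, a fixed number $d\ge5$ of variables and a fixed small identifiability margin, we prove that the minimax sample size is $\Theta(K^{3/4})$ under arbitrary noise, against $\Theta(K^{1/2})$ under Gaussian noise. The optimal algorithm fits no mechanism: it examines quadruples of observations that fall in one cell. The lower bound comes from a model whose edges can be inverted without changing the law of any three observations in a cell. For unbounded mechanisms, every exponent $1-1/m$ with $m\ge4$ is the exact rate of some noise class.

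## 1 Introduction

Additive noise makes causal directions identifiable from observational data (Hoyer et al., 2009; Peters et al., 2014). CAM (Bühlmann et al., 2014) and SCORE (Rolland et al., 2022) exploit this under Gaussian noise. Montagna et al. (2023) show by an example that a false Gaussian hypothesis can invert an edge. Their algorithm NoGAM drops the hypothesis, and recognizes a leaf by predicting its score from its regression residual. Statistical guarantees have also mostly gone through function estimation. Kpotufe et al. (2014) derive consistency from consistent regression, and Zhu et al. (2023) analyze SCORE through the estimated score. Gao et al. (2020) assume equal residual variances and use plug-in regression, noting that direct variance estimators can replace it. Shah et al. (2026) order non-Gaussian models whose noise terms share one density. We know of no minimax rate for nonparametric mechanisms with arbitrary unknown noise.

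The work of Montagna et al. raises two questions. Gaussianity is not needed for identifiability, but is it statistically free to give up? And since NoGAM barely degrades in their experiments when its regressors are linear, does ordering need an accurate regression at all? We show that the answer to both is no.

| Task | Mechanisms | Noise | Sample size |
|---|---|---|---|
| ordering | bounded | Gaussian | $\Theta(K^{1/2})$ |
| ordering | bounded | arbitrary | $\Theta(K^{3/4})$ |
| ordering | bounded in mean | worst class of phase index $\le m$, $m\ge4$ | $\Theta(K^{1-1/m})$ |
| regression | bounded | Gaussian or arbitrary | $\Omega(K)$ |

The two middle rows are our main contribution. The first row is a baseline that combines difference-based variance estimation (Rice, 1984), identification of a Gaussian noise level (Matias, 2002) and top-down ordering (Chen et al., 2019). The closest work in technique is Canonne et al. (2018), who test conditional independence with four samples per cell and prove lower bounds by matching three moments. Our lower bound needs more than a property and its violation, because both hypotheses must be exact, identifiable additive noise models. Vandermeulen and Scott (2019) show that groups of four determine a finite mixture with linearly independent components. Our Lemma 4 is an analogue for a continuum of translates, and uses the characteristic function argument of Kotlarski (1967). The role of gaps in the spectrum is familiar from multi-reference alignment (Bandeira et al., 2020).

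Section 2 defines the problem and states the main theorem. Section 3 gives the lower bounds. Section 4 derives a leaf criterion from collisions, and Section 5 turns it into an algorithm. Section 6 treats unbounded mechanisms. The longer proofs are in the appendices.

## 2 Background knowledge

**Model definition.** Let $\mathcal G$ be a directed acyclic graph on $\mathbf V=\{1,\dots,d\}$. An additive noise model (ANM) is given by
$$X_i=f_i(\mathrm{PA}_i)+N_i,\qquad i\in\mathbf V,\tag{1}$$
where the $N_i$ are independent with densities $g_i$. We regard $f_i$ as a function on $\mathbb R^d$. We write $p$ for the density of $\mathbf X$, $p_S$ for that of $\mathbf X_S$, $\tau_ag=g(\cdot-a)$ for a translate, and $\hat u$ for the characteristic function of a law $u$.

Fix $B\ge1$. A *noise class* $\mathcal N$ is a compact subset of $L^1(\mathbb R)$ consisting of probability densities bounded by $B$. No smoothness, positivity or moments are required. One example is the set $\mathcal N_B$ of all densities with second moment and Fisher information at most $B$. We assume $g_i\in\mathcal N$ and, until Section 6, $|f_i|\le B$.

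The complexity of the mechanisms is measured by numbers $L_1,\dots,L_d\ge1$ such that
$$\mathbf E\min\{1,|f_i(\mathbf X+a\mathbf e_k)-f_i(\mathbf X)|\}\le L_k|a|\quad\text{for all }i,k,a,\qquad\prod_kL_k\le K.\tag{2}$$
This is a Lipschitz condition in the mean. It covers Lipschitz functions, and also functions with jumps such as regression trees.

**Identifiability assumptions.** An ordering $\pi$ is *topological* if every parent precedes its children. Let $\operatorname{gap}(\pi)$ be the $L^1$ distance from $p$ to the densities of all ANMs that admit $\pi$ as a topological ordering, with arbitrary measurable mechanisms and arbitrary noise densities. The model is *$\varepsilon$-separated* if $\operatorname{gap}(\pi)\ge\varepsilon$ for every $\pi$ that is not topological for $\mathcal G$.

Let $S_j$ be the set of predecessors of $j$ in $\pi$. Replacing conditional densities one at a time gives, for any density $p'$,
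$$\|p-p'\|_1\le\sum_j\mathbf E_p\|p_j(\cdot\mid\mathbf X_{S_j})-p'_j(\cdot\mid\mathbf X_{S_j})\|_1.\tag{3}$$
Define the *defect* $\Delta(j\mid S)=\inf_{f,g}\mathbf E\|p_j(\cdot\mid\mathbf X_S)-\tau_{f(\mathbf X_S)}g\|_1$. Then
$$\tfrac12\max_j\Delta(j\mid S_j)\le\operatorname{gap}(\pi)\le\sum_j\Delta(j\mid S_j).\tag{4}$$
The right inequality follows from (3). The left one holds because each term in (3) is at most $\|p_{S_j\cup j}-p'_{S_j\cup j}\|_1+\|p_{S_j}-p'_{S_j}\|_1\le 2\|p-p'\|_1$.

**Problem definition.** An algorithm knows $\mathcal N$, $B$, $\varepsilon$ and $(L_k)$, and receives $n$ i.i.d. observations. Let $n^*(K)$ be the least $n$ for which some algorithm returns a topological ordering with probability at least $2/3$ on every $\varepsilon$-separated model as above. Implied constants may depend on $d,B,\varepsilon,\mathcal N$, but never on $(L_k)$ or $K$.

**Theorem 1.**

*(a) For all $d,B,\varepsilon$ and every noise class, $n^*(K)=O(K^{3/4})$.*

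*Now let $d\ge5$, with $B$ large enough and $\varepsilon$ small enough depending on $d$.*

*(b) For $\mathcal N=\mathcal N_B$, $n^*(K)=\Theta(K^{3/4})$. If $n=o(K^{3/4})$, every algorithm inverts an edge with probability at least $1/2-o(1)$ on some model of the class.*

*(c) For the centered Gaussian densities with variance in $[1/B,B]$, $n^*(K)=\Theta(K^{1/2})$.*

When all $L_k$ equal $L$, the proofs give $L^{3d/4+O(1)}$ for arbitrary noise and $L^{d/2+O(1)}$ for Gaussian noise. So the noise assumption changes the exponent in the curse of dimensionality.

## 3 Limitations of inference under arbitrary noise

We build hard instances by letting a small causal model change from cell to cell of some context variables. Its direction should remain invisible until $m$ observations share a cell.

**Definition 2.** An *$m$-masked family* consists of a random parameter $\theta$ and, for each $\theta$, an ANM on $\mathbf Y=(Y_1,\dots,Y_r)$ with density $q_\theta$, such that:

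- **(M1)** The noise densities are bounded, have finite means and do not depend on $\theta$. The ordering $1,\dots,r$ is topological. The first part of (2) holds with all $L_k$ equal to a constant $L_0$. The variable $M(\theta)=\mathbf E[\max_i|Y_i|\mid\theta]$ has finite variance.
- **(M2)** In every other ordering there is a node whose conditional density, given $\theta$ and its predecessors, falls with positive probability in each of two distinct translation classes.
- **(M3)** The joint law of $m-1$ draws from $q_\theta$ that share one $\theta$ is unchanged when $Y_1$ and $Y_r$ are exchanged in all of them.

**Proposition 3.** *Given an $m$-masked family and $d>r$, there are $B,\varepsilon,C>0$ with the following property. For all large $K$, every algorithm inverts an edge with probability at least*
$$\tfrac12-Cn^m/K^{m-1}-C/K$$
*on some $\varepsilon$-separated model satisfying (2) and $\mathbf E|f_i|\le B$. Its noise densities are the standard Gaussian and those of the family. If the mechanisms of the family are uniformly bounded, then also $|f_i|\le B$.*

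The proof is in Appendix A. The next two examples give the lower bounds of Theorem 1. In both, (M1) is immediate.

**Example 1 (Gaussian noise, $m=2$).** Let $\theta_1,\theta_2$ be independent uniform signs, and let
$$Y_1=\theta_1+N_1,\qquad Y_2=\theta_2\operatorname{sgn}(Y_1)+N_2$$
with standard Gaussian noise. In a single draw, $Y_1$ and $Y_2$ are i.i.d., which is (M3). Given $\theta$, the law of $Y_2$ is a Gaussian convolved with a law on $\{-1,1\}$ that has unequal positive weights. The weights are exchanged when $\theta_1\theta_2$ changes sign. The two resulting laws are not translates, which is (M2).

**Example 2 (non-Gaussian noise, $m=4$).** Let $\kappa$ be a smooth even density supported in $[-\frac14,\frac14]$ with finite Fisher information, and let $\zeta_i\sim\kappa$. For $0<\rho<1$ put $\lambda=(1-\rho)/(1+\rho)$, and define $G_\rho$ by
$$\mathbf P(G_\rho=2k)=\rho\lambda^{|k|},\qquad k\in\mathbb Z.$$
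For $k\ge0$, the variable $1+G_\rho$ takes the values $2k+1$ and $-(2k+1)$ with probabilities $\rho\lambda^k$ and $\rho\lambda^{k+1}$. Hence, for $s=\pm1$, the sign of $s+G_\rho+\zeta$ has mean $s\rho$. It is independent of the absolute value, whose law does not depend on $s$ and has mean $1/\rho$. This additive noise therefore acts as a random sign flip, as in the geometric mechanism of Ghosh et al. (2009).

Let $\theta_1,\theta_2,R$ be uniform signs and let $\theta_3$ be uniform on $\{1,2\}$. With all sources of randomness independent, set
$$\begin{aligned}
Y_1&=R+\zeta_1,&Y_2&=\theta_1\operatorname{sgn}(Y_1)+G_{1/7}+\zeta_2,\\
Y_3&=\theta_2\operatorname{sgn}(Y_{\theta_3})+G_{1/5}+\zeta_3,\qquad&Y_4&=\operatorname{sgn}(Y_1Y_2Y_3)+\zeta_4.
\end{aligned}$$
The absolute values $|Y_i|$ are independent of one another, of $\theta$ and of the signs $s_i=\operatorname{sgn}Y_i$. Also, $|Y_1|$ and $|Y_4|$ have the same law. Given $\theta$, the signs have the distribution
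$$\tfrac18\,\mathbf 1\{s_1s_2s_3s_4=1\}\,(1+\rho_{12}s_1s_2+\rho_{13}s_1s_3+\rho_{23}s_2s_3),\tag{5}$$
where
$$(\rho_{12},\rho_{13},\rho_{23})=\begin{cases}(\theta_1/7,\ \theta_2/5,\ \theta_1\theta_2/35),&\theta_3=1,\\(\theta_1/7,\ \theta_1\theta_2/35,\ \theta_2/5),&\theta_3=2.\end{cases}$$

*Condition (M3).* On the support of (5) we have $s_4s_2=s_1s_3$ and $s_4s_3=s_1s_2$. So exchanging $Y_1$ and $Y_4$ amounts to exchanging $\rho_{12}$ and $\rho_{13}$. The law of three draws depends only on the moments of $(\rho_{12},\rho_{13},\rho_{23})$ of degree at most three. Averaging over $\theta_1,\theta_2$ annihilates every nonconstant monomial except the three squares and $\rho_{12}\rho_{13}\rho_{23}$. Thus (M3) reduces to the identity
$$\boxed{\mathbf E\rho_{13}^2=\frac12\Big(\frac1{5^2}+\frac1{35^2}\Big)=\frac1{7^2}=\mathbf E\rho_{12}^2.}$$

*Condition (M2).* The conditional density of a node is determined by the conditional mean $\beta$ of its sign. There are three cases.

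1. The last node is $Y_2$ or $Y_3$. Then $\beta=1$ and $\beta=-1$ both occur, and the two supports are unbounded in opposite directions only.
2. The last node is one of $Y_1,Y_4$, and the other one is not first. For that other node $|\beta|<1$, since all eight sign patterns are possible. Some $\beta\ne0$ occurs because $\rho_{12},\rho_{13}\neq0$, and flipping all signs shows that $-\beta$ occurs too. The two densities consist of two bumps with unequal weights exchanged, so they are not translates.
3. The ordering is $(1,3,2,4)$, $(4,2,3,1)$ or $(4,3,2,1)$. In the first two, the second node has $|\beta|=|\rho_{13}|$, so its conditional variance takes two values. In the third, $Y_3$ given $Y_4$ has $\beta=\pm1/7$, hence mean $\pm5/7$. Both densities are supported within $1/4$ of the odd integers, so translation by $10/7$ cannot map one to the other.

**Discussion.** Montagna et al. (2023, Proposition 1) assert that algorithms assuming Gaussian noise can invert edges, and support this with an example for one criterion. Theorem 1 gives a finite-sample statement about all algorithms. When $K^{1/2}\ll n\ll K^{3/4}$, all Gaussian models of the class can be ordered, while on some identifiable non-Gaussian models an edge cannot be oriented appreciably better than by a coin toss.

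The examples also give the regression bound. In the construction of Appendix A, a new observation lands in an unseen cell with probability $1-O(n/K)$. In that cell the sign $\theta_1$ is independent of the data.

## 4 Causal discovery via collisions

### 4.1 Collision law of a node

Fix a mesh $0<h<1$ and cut axis $k$ into intervals of length $h/L_k$. For $j\notin S$, let $c$ range over the resulting cells of $\mathbb R^S$. Put $P_c=\mathbf P(\mathbf X_S\in c)$, and let $u_c$ be the density of $X_j$ given $\mathbf X_S\in c$. We say that $m$ observations *collide* if their $S$-coordinates lie in one cell. Given a collision, their $j$-th coordinates have the law
$$\Lambda=\sum_cw_c\,u_c^{\otimes m},\qquad w_c=P_c^m\Big/\sum_{c'}P_{c'}^m.\tag{6}$$
Collisions become frequent once $n\gg K^{1-1/m}$, even though most cells may still be empty.

If $S$ is the set of predecessors of $j$ in a topological ordering, then most $u_c$ are close to translates of $g_j$. Hence $\Lambda$ is close to a law of the form
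$$\boxed{\Lambda_{g,\mu}=\int(\tau_ag)^{\otimes m}\,d\mu(a).}\tag{7}$$

### 4.2 Identifying leaf nodes

We need the converse: an average over cells of the form (7) should force the individual cells to be translates of one density. Say that $g$ has *phase index at most $m$* if the law of the differences $(U_1-U_m,\dots,U_{m-1}-U_m)$ of i.i.d. draws $U_i\sim g$ determines $g$ up to translation, among all probability laws.

**Lemma 4.** *Let $m\ge4$, and let $u$ be a random probability law on $\mathbb R$ with $\mathbf Eu^{\otimes m}=\Lambda_{g,\mu}$. Suppose that $\mu$ has compact support, or that $g$ has phase index at most $m$. Then $u$ is almost surely a translate of $g$.*

**Discussion.** The proof is in Appendix B. Two observations reveal the mean of $|\hat u(t)|^2$, and four reveal its variance. Once this variance vanishes, only the phases of $\hat u$ can vary, and they can no longer cancel in an average. Example 2 shows that three observations are not enough.

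### 4.3 Excluding fine oscillations

We can estimate $\Lambda$ only in a weak metric. We use
$$\operatorname{dist}(\Lambda,\Lambda')^2=\mathbf E|\hat\Lambda(\mathbf t)-\hat\Lambda'(\mathbf t)|^2,\qquad\mathbf t\sim N(0,I_m).$$
This is the kernel distance of the Gaussian kernel, and it metrizes weak convergence of probability laws (Sriperumbudur, 2016). The conditional density of a parent given its child may oscillate at a scale that this metric misses, so we add a second test.

Let $T=S\cup\{j\}$. Let $\Pi_S$ average a function over the grid in the coordinates of $S$, and let $\Pi^b$ average it over intervals of a fixed length $b\le1$ in coordinate $j$. With $\mathcal M$ the set of laws on $[-B,B]$, define
$$\operatorname{Shape}(j\mid S)=\min_{g\in\mathcal N,\ \mu\in\mathcal M}\operatorname{dist}(\Lambda,\Lambda_{g,\mu}),\qquad
\operatorname{Rough}(j\mid S)=\|\Pi_Tp_T\|_2^2-\|\Pi_S\Pi^bp_T\|_2^2.$$
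Each squared norm is the probability that two observations collide on the relevant grid, divided by the volume of a cell.

## 5 Method

The algorithm replaces both quantities by empirical versions. Its parameters $h,b,\eta_1,\eta_2$ do not depend on $K$.

> **Algorithm 1: Ordering by collisions** ($m=4$)
>
> For every $j\in\mathbf V$ and $S\subseteq\mathbf V\setminus\{j\}$:
> 1. Estimate $\operatorname{Rough}(j\mid S)$ from the fractions of colliding pairs on the two grids.
> 2. Estimate $\operatorname{Shape}(j\mid S)$, replacing $\Lambda$ by the empirical law of the $j$-th coordinates over all ordered colliding $m$-tuples of distinct observations. Reject $(j,S)$ if there is no such tuple.
> 3. Accept $(j,S)$ if the two estimates are at most $\eta_1$ and $\eta_2$ respectively.
>
> Return an ordering in which every pair $(j,S_j)$ is accepted, if one exists.

**Theorem 5.** *For all $d,B,\varepsilon,\mathcal N$ there are parameters and a constant $C$ such that, with probability at least $1-CK^{1-1/m}/n$, Algorithm 1 returns an ordering $\pi$ with $\operatorname{gap}(\pi)<\varepsilon$. No separation is assumed.*

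The proof is in Appendix C. On an $\varepsilon$-separated model the output is topological, which proves Theorem 1(a) and, with Example 2, Theorem 1(b). Appendix D proves the Gaussian upper bound. It also shows that, given the ordering and a margin on each edge, $O(K^{1/2})$ samples suffice to prune the graph.

### 5.1 Algorithmic complexity

There are $d2^{d-1}$ pairs $(j,S)$. For each pair, the empirical characteristic function at one frequency is a polynomial in sums taken within cells. A constant number of random frequencies and a finite net of $\mathcal N\times\mathcal M$ approximate $\operatorname{Shape}$ to any fixed accuracy and confidence. After the observations are sorted into cells, the running time is therefore linear in $n$ for a fixed class.

## 6 Unbounded mechanisms

We now assume only $\mathbf E|f_i(\mathbf X)|\le B$. The exponent then depends on the spectrum of the noise, through the following criterion proved in Appendix B.

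**Lemma 6.** *Let $m\ge3$. Suppose that $\hat g$ has no zero in $(-\delta,\delta)$, and that every interval on which it vanishes is shorter than $(m-2)\delta$. Then $g$ has phase index at most $m$.*

In particular, every law with an exponential moment has phase index at most three, since its characteristic function is analytic. This includes all six noise families in the experiments of Montagna et al. (2023).

**Theorem 7.** *Let $m\ge4$. If every density in $\mathcal N$ has phase index at most $m$, then $n^*(K)=O(K^{1-1/m})$. Moreover, there is such a class, consisting of three smooth densities, with $n^*(K)=\Theta(K^{1-1/m})$ for every $d\ge3$, large $B$ and small $\varepsilon$.*

Thus no exponent below one holds for all noise classes. The upper bound is attained by Algorithm 1 with $m$-tuples and a larger set $\mathcal M$ (Appendix C). The lower bound follows from Proposition 3 and the next example.

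**Example 3 (any $m\ge4$).** Let $\psi$ be a smooth even characteristic function that is positive on $(-1,1)$ and zero elsewhere, for instance the normalized self-convolution of an even bump. Choose $\delta,\delta'>0$ with
$$m\delta>\pi>(m-1)\delta+2\delta'.$$
The function $\phi(t)=\sum_k\psi((t-2\pi k)/\delta)$ has nonnegative Fourier coefficients and $\phi(0)=1$. It is therefore the characteristic function of a symmetric integer variable $J$, all of whose moments are finite. The variable $W=J-(-1)^J$ has characteristic function
$$\hat w(t)=\phi(t)\cos t-i\,\phi(t+\pi)\sin t.$$
This function vanishes outside the disjoint bands $I_k=(k\pi-\delta,k\pi+\delta)$. It is real on even bands and imaginary on odd ones, so
$$\hat w(-t)=(-1)^k\hat w(t)\qquad\text{for }t\in I_k.\tag{8}$$
Let $\theta_1,\theta_2$ have characteristic function $\psi(\cdot/\delta')$ and let $\theta_3$ be a uniform sign, all independent. Set
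$$Y_1=\theta_1+(W+\zeta_1),\qquad Y_2=\theta_2+\theta_3\operatorname{round}(Y_1-\theta_1)+\zeta_2=\theta_2+\theta_3W+\zeta_2.$$

Condition (M1) holds with $L_0=4$. The variable $W$ is centered and not symmetric, and $\hat\kappa$ has only isolated zeros. Hence the laws of $W+\zeta_2$ and $-W+\zeta_2$ are not translates, which is (M2).

Given $\theta_3=1$, (M3) is clear. Given $\theta_3=-1$, the characteristic function of $m-1$ draws at frequencies $(t_i,t_i')$ is
$$\psi\Big(\sum_it_i/\delta'\Big)\,\psi\Big(\sum_it'_i/\delta'\Big)\prod_i\hat\kappa(t_i)\hat\kappa(t_i')\,\hat w(t_i-t_i').$$
Where it is nonzero, $t_i-t_i'\in I_{k_i}$ with $|\pi\sum_ik_i|<2\delta'+(m-1)\delta<\pi$, so $\sum_ik_i=0$. By (8), exchanging the coordinates multiplies it by $(-1)^{\sum_ik_i}=1$. This proves (M3).

Finally, $\hat w\hat\kappa$ has no zero in $(-\delta,\delta)$ and vanishes on no interval longer than $\pi-2\delta<(m-2)\delta$. By Lemma 6, the law of $W+\zeta_1$ has phase index at most $m$. So do $\kappa$ and the Gaussian.

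## 7 Conclusion

With bounded mechanisms, the ordering of an additive noise model can be learned from polynomially fewer samples than its mechanisms, whatever the noise class. Giving up Gaussianity nevertheless has a polynomial cost, from $K^{1/2}$ to $K^{3/4}$. With unbounded mechanisms, the exponent can come arbitrarily close to that of regression.

Our rates concern $K$. The constants come partly from compactness, and we do not determine their dependence on $d$ and $\varepsilon$. The lower bounds use the mean form of the Lipschitz condition (2), and we do not claim them under a pointwise Lipschitz bound. For Gaussian noise with unbounded mechanisms, our results place the exponent in $[1/2,3/4]$.

## References

- A. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.
- P. Bühlmann, J. Peters and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 2014.
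- C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.
- W. Chen, M. Drton and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.
- M. Gao, Y. Ding and B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.
- A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2009.
- I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 1967.
- S. Kpotufe, E. Sgouritsa, D. Janzing and B. Schölkopf. Consistency of causal inference under the additive noise model. *ICML*, 2014.
- C. Matias. Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, 2002.
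- F. Montagna, N. Noceti, L. Rosasco, K. Zhang and F. Locatello. Causal discovery with score matching on additive models with arbitrary noise. *CLeaR*, 2023.
- J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- J. Rice. Bandwidth choice for nonparametric regression. *Annals of Statistics*, 1984.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
- U. Shah, P. Birmpa and R. Morrison. Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246, 2026.
- B. Sriperumbudur. On the optimal estimation of probability measures in weak and strong topologies. *Bernoulli*, 2016.
- R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.
- Z. Zhu, F. Locatello and V. Cevher. Sample complexity bounds for score-matching: Causal discovery and generative modeling. *NeurIPS*, 2023.

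## Appendix A. Proof of Proposition 3

**Construction.** Let $\mathbf Z\sim N(0,I_{d-r})$, and cut $\mathbb R^{d-r}$ into cubes $c$ of side $1/\ell$, with $\ell\ge1$. Each cube has probability $P_c\le\ell^{-(d-r)}$. Draw i.i.d. parameters $\theta_c$, and given $\mathbf Z\in c$ draw $\mathbf Y\sim q_{\theta_c}$. We observe $\mathbf Z$ and
$$\bar Y_j=Y_j+D\,\mathbf 1\{\mathbf Z\in A\},\qquad A=[-z_0,z_0]^{d-r},$$
where the constants $z_0,D$ are chosen below. For fixed $(\theta_c)$ this is an ANM, with edges $Z_i\to\bar Y_j$ for all $i,j$ and $\bar Y_i\to\bar Y_j$ for $i<j$.

Moving $Z_k$ by $a$ changes a mechanism only if $Z_k$ crosses a grid point or $\pm z_0$. This has probability at most $3\ell|a|$. So (2) holds with $L_k=3\ell$ for the context and $L_k=L_0$ for the other coordinates. Choose $\ell$ so that $(3\ell)^{d-r}L_0^r=K$. Then $P_c\le C/K$.

Put $M_0=\mathbf EM(\theta)+1$. Call $(\theta_c)$ *good* if $\mathbf E\max_i|Y_i|\le M_0$ and each of the finitely many events in (M2) has at least half its prior probability. All these quantities are averages of i.i.d. terms with weights $P_c$. By Chebyshev's inequality, $(\theta_c)$ is good with probability at least $1-C/K$. Good parameters give the stated bounds on the mechanisms.

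**Separation.** Fix good parameters and an ordering that is not topological. By (4), it suffices to bound one defect from below by a constant.

Suppose first that all $Z_i$ precede all $\bar Y_j$. Then (M2) gives a node whose conditional density is a translate of $u$, and a translate of $u'$, each with probability at least a constant $c_0>0$. By the triangle inequality, its defect is at least $c_0\inf_a\|u-\tau_au'\|_1$. The infimum is positive, because the norm is continuous in $a$, never vanishes, and tends to 2 at infinity.

Otherwise, let $Z_i$ be the last context variable in the ordering. Its predecessors are $\mathbf U=(\mathbf Z_{-i},\bar{\mathbf Y}_I)$ with $I\ne\emptyset$. Take any $f,g$, and put
$$\Delta'=\mathbf E\|p(\cdot\mid\mathbf U)-\tau_{f(\mathbf U)}g\|_1,\qquad Q(u)=\max_au([a-z_0,a+z_0]).$$
After shifting $g$ and $f$, we may assume $Q(g)=g([-z_0,z_0])$. Then
$$Q(g)\le\Delta'+\mathbf P(\mathbf Z\in A)+\mathbf P\big(|Z_i-f(\mathbf Z_{-i},\mathbf Y_I)|\le z_0\big).$$
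The event $\max_j|Y_j|>8M_0$ has probability at most $1/8$, and the density of $\mathbf Y_I$ given $\mathbf Z$ is bounded by a constant. Integrating first over $z_i$ therefore bounds the last two terms by $1/8+Cz_0$, with $C$ independent of $D$ and $\ell$. Fix $z_0$ so that $Q(g)\le\Delta'+1/4$.

Let $\alpha=\mathbf P(\mathbf Z\in A)$ and $D=20M_0/\alpha$. For $j\in I$, the event $F=\{\bar Y_j>D/2\}$ is determined by $\mathbf U$. It differs from $\{\mathbf Z\in A\}$ with probability at most $2M_0/D=\alpha/10$. Hence
$$0.9\alpha\le\mathbf P(F,\ |Z_i|\le z_0)\le\mathbf E\big[\mathbf 1_F\,Q(p(\cdot\mid\mathbf U))\big]\le1.1\alpha\,(\Delta'+\tfrac14)+\Delta',$$
which gives $\Delta'\ge\alpha/4$.

**Indistinguishability.** Exchanging $\bar Y_1$ and $\bar Y_r$ gives a second random model of the same class, in which the edge between them is inverted. Condition on the $n$ context vectors. If no cube contains $m$ of them, then (M3) and independence across cubes show that the two mixtures give the same law to the sample. Their total variation distance is thus at most
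$$n^m\sum_cP_c^m\le Cn^m/K^{m-1}.$$
Under one of the two mixtures, any algorithm therefore inverts the edge with probability at least $\frac12-Cn^m/K^{m-1}$. Restricting to good parameters loses at most $C/K$. ∎

**Smooth instances.** In Examples 1 and 2 the jumps and the gaps in the supports can be removed. For fixed $n$ and $\ell$, convolve the mechanisms and the non-Gaussian noise densities with a very narrow Gaussian. By (3), $p$ changes arbitrarily little in $L^1$, so separation and indistinguishability persist. Condition (2) persists up to a constant factor, because the mechanisms are bounded and the probability of crossing a jump has the same bound after any shift of the jump locations.

## Appendix B. Proofs of Lemmas 4 and 6

**A common step.** Let $m\ge3$. A law $u$ has the same differences as $g$ exactly when
$$\prod_{i=1}^m\hat u(t_i)=\prod_{i=1}^m\hat g(t_i)\qquad\text{whenever }\sum_it_i=0.\tag{9}$$
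Taking $(t,-t,0,\dots)$ gives $|\hat u|=|\hat g|$. So $\chi=\hat u/\hat g$ is continuous and has modulus one on $\Omega=\{\hat g\ne0\}$. Taking $(t,t',-t-t',0,\dots)$ gives $\chi(t+t')=\chi(t)\chi(t')$ whenever all three points lie in $\Omega$. Hence there is a real $\alpha$ such that $\chi(t)=e^{i\alpha t}$ on any interval $(-\delta,\delta)\subseteq\Omega$.

**Proof of Lemma 6.** Let $t,t'\in\Omega$ with $|t-t'|<(m-2)\delta$. Apply (9) to $t$, $-t'$ and $m-2$ copies of $(t'-t)/(m-2)$. This gives $\chi(t)e^{-i\alpha t}=\chi(t')e^{-i\alpha t'}$. Every gap of $\Omega$ is shorter than $(m-2)\delta$, so this function equals 1 throughout $\Omega$. Thus $u=\tau_\alpha g$. ∎

**Proof of Lemma 4.** The hypothesis reads
$$\mathbf E\prod_i\hat u(t_i)=\hat\mu\Big(\sum_it_i\Big)\prod_i\hat g(t_i).\tag{10}$$
The choices $(t,-t,0,\dots)$ and $(t,-t,t,-t,0,\dots)$ show that $|\hat u(t)|^2$ has mean $|\hat g(t)|^2$ and variance zero. When $\sum_it_i=0$, the variable $\prod_i\hat u(t_i)$ therefore lies on a circle centered at zero that also contains its mean. So it equals its mean almost surely. By continuity, (9) holds almost surely for all arguments at once. If $g$ has phase index at most $m$, this finishes the proof.

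Suppose instead that $\mu$ has compact support. Let $\chi$ and $\alpha$, now random, be as in the common step. By (10), $\mathbf Ee^{i\alpha t'}=\hat\mu(t')$ for small $t'$. So $\alpha$ has the moments of $\mu$, and hence has law $\mu$ and is bounded. Fix $t\in\Omega$. Again by (10),
$$\mathbf E[\chi(t)e^{i\alpha t'}]=\hat\mu(t+t')\qquad\text{for small }t'.$$
Both sides are entire in $t'$, so we may set $t'=-t$ and obtain $\mathbf E[\chi(t)e^{-i\alpha t}]=1$. The variable inside has modulus one, so it equals 1 almost surely. By continuity $u=\tau_\alpha g$ almost surely. ∎

## Appendix C. Proof of Theorem 5 and of the upper bound in Theorem 7

In Steps 1–5, constants depend only on $d,B,\mathcal N,m$ and on any parameter shown as a subscript.

**Step 1: the grid resolves the density.** By compactness of $\mathcal N$,
$$\omega(a)=\sup_{g\in\mathcal N,\ |a'|\le a}\|g-\tau_{a'}g\|_1\to0\qquad\text{as }a\to0.$$
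Compactness and $\mathbf E|f_i|\le B$ also give, for each $\gamma>0$, a radius $R_\gamma\ge1$ with $\mathbf P(\max_i|X_i|>R_\gamma)\le\gamma$. Every marginal satisfies $p_S\le B^d$. Indeed, if $S$ is sorted topologically, each successive conditional density is a mixture of translates of a noise density.

For $|a|\le h/L_k$, the function $p(\cdot+a\mathbf e_k)$ is the density of the ANM with mechanisms $f_i(\cdot+a\mathbf e_k)-a\mathbf 1\{i=k\}$. By (2) and Markov's inequality, each of these differs from $f_i$ at $\mathbf X$ by more than $2\sqrt h$ with probability at most $\sqrt h$. By (3),
$$\|p-p(\cdot+a\mathbf e_k)\|_1\le d\big(\omega(2\sqrt h)+2\sqrt h\big).$$
Averaging over intervals in one coordinate moves a function in $L^1$ by at most twice the largest effect of a shift by up to the interval length. Summing over coordinates and marginalizing, we get for $S\subseteq T$
$$\|p_T-\Pi_Sp_T\|_1\le\xi(h):=2d^2\big(\omega(2\sqrt h)+2\sqrt h\big).\tag{11}$$
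For $T=S\cup\{j\}$ we have $\Pi_Sp_T=(\Pi_Sp_S)\,u_c$ on the cell $c$. Applying (11) twice gives
$$\mathbf E\|p_j(\cdot\mid\mathbf X_S)-u_{c(\mathbf X_S)}\|_1\le2\xi(h).\tag{12}$$
The averaging operators are orthogonal projections, and $\Pi_S$ commutes with $\Pi^b$. So
$$\operatorname{Rough}=\|p_T-\Pi^bp_T\|_2^2-\|p_T-\Pi_Tp_T\|_2^2+\|\Pi^b(p_T-\Pi_Sp_T)\|_2^2.$$
The last two squared norms lie in $[0,B^d\xi(h)]$, and therefore
$$\big|\operatorname{Rough}-\|p_T-\Pi^bp_T\|_2^2\big|\le B^d\xi(h).\tag{13}$$

**Step 2: collision weights.** Let $v\in[h^d/K,1]$ be the volume of a cell. Then $P_c\le B^dv$, and at most $(2R_\gamma+2)^d/v$ cells meet $[-R_\gamma,R_\gamma]^S$. Hölder's inequality with $\gamma=1/2$ gives
$$v^{m-1}/C\le\sum_cP_c^m\le Cv^{m-1}.$$
This bound and Hölder's inequality on the cells meeting the box give, for any numbers $x_c\in[0,2]$,
$$w_c\le C_0P_c,\qquad\sum_cP_cx_c\le2\gamma+C_\gamma\Big(\sum_cw_cx_c\Big)^{1/m}.\tag{14}$$
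For Theorem 7 we take $\mathcal M=\{\mu:\int|a|\,d\mu\le C_0B\}$. In both theorems $\mathcal M$ is weakly compact, and Lemma 4 applies to every pair in $\mathcal N\times\mathcal M$.

**Step 3: stability of Lemma 4.** Put $\operatorname{bin}(u,g)=\inf_a\sum_I|u(I)-\tau_ag(I)|$, where $I$ runs over the intervals of length $b$. We claim that for all $b,\gamma'>0$ there is $\eta>0$ such that, for every random law $u$ and every $(g,\mu)\in\mathcal N\times\mathcal M$,
$$\operatorname{dist}(\mathbf Eu^{\otimes m},\Lambda_{g,\mu})\le\eta\quad\Longrightarrow\quad\mathbf E\operatorname{bin}(u,g)\le\gamma'.\tag{15}$$

Otherwise take counterexamples $(u_k,g_k,\mu_k)$ with distance tending to zero. Along a subsequence, $g_k\to g$ in $L^1$ and $\mu_k\to\mu$ weakly, so $\mathbf Eu_k^{\otimes m}\to\Lambda_{g,\mu}$ weakly. The mean measures $\mathbf Eu_k$ are tight, hence so are the laws of the random measures $u_k$. By the theorems of Prokhorov and Skorokhod, we may assume that $u_k\to u$ weakly almost surely. Then $\mathbf Eu^{\otimes m}=\Lambda_{g,\mu}$, and Lemma 4 shows that $u$ is a translate of $g$.

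Since $u$ has a density, $u_k(I)\to u(I)$ for every $I$. Scheffé's lemma gives $\operatorname{bin}(u_k,g_k)\to0$ almost surely. Bounded convergence now contradicts $\mathbf E\operatorname{bin}(u_k,g_k)>\gamma'$.

**Step 4: correct pairs have small statistics.** Let $S$ be the set of predecessors of $j$ in a topological ordering. Let $\nu_c$ be the law of $f_j(\mathbf X)$ given $\mathbf X_S\in c$. Then $\mu=\sum_cw_c\nu_c$ belongs to $\mathcal M$. Since $\operatorname{dist}$ is bounded by the $L^1$ distance, (12) and (14) give
$$\operatorname{Shape}\le m\sum_cw_c\int\|u_c-\tau_ag_j\|_1\,d\nu_c(a)\le2mC_0\,\xi(h).\tag{16}$$
Also $\|p_T-\Pi^bp_T\|_1\le2\omega(b)$, so by (13)
$$\operatorname{Rough}\le B^d\big(2\omega(b)+\xi(h)\big).\tag{17}$$

**Step 5: small statistics give a small defect.** Let $(j,S)$ be any pair and let $g\in\mathcal N$. Compare $u_c$ with $\tau_ag$ through $\Pi^bu_c$ and $\Pi^b\tau_ag$, choosing $a$ separately in each cell. By (12) and the bound $\sum_cP_c\|u_c-\Pi^bu_c\|_1\le\|p_T-\Pi^bp_T\|_1$,
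$$\Delta(j\mid S)\le2\xi(h)+\|p_T-\Pi^bp_T\|_1+\sum_cP_c\operatorname{bin}(u_c,g)+2\omega(b).\tag{18}$$
By the Cauchy–Schwarz inequality on the box,
$$\|p_T-\Pi^bp_T\|_1=2\int(p_T-\Pi^bp_T)_+\le2\gamma+2(2R_\gamma)^{d/2}\|p_T-\Pi^bp_T\|_2.\tag{19}$$

**Step 6: choice of parameters.** Put $\gamma=\varepsilon/(9d)$, and choose in this order:

1. $\eta_1$ with $2(2R_\gamma)^{d/2}\sqrt{2\eta_1}\le\gamma$;
2. $b$ with $2\omega(b)\le\gamma$ and $2B^d\omega(b)\le\eta_1/4$;
3. $\eta_2$ such that (15) holds with $\eta=2\eta_2$ and $\gamma'=(\gamma/C_\gamma)^m$;
4. $h$ with $2\xi(h)\le\gamma$, $B^d\xi(h)\le\eta_1/4$ and $2mC_0\xi(h)\le\eta_2/2$.

Suppose that all values of $\operatorname{Rough}$ and $\operatorname{Shape}$ are estimated within $\eta_1/2$ and $\eta_2/2$ respectively. By (16) and (17), every topological ordering is accepted.

Conversely, an accepted pair has $\operatorname{Shape}\le2\eta_2$ and, by (13), $\|p_T-\Pi^bp_T\|_2^2\le2\eta_1$. Apply (15) to the random law that equals $u_c$ with probability $w_c$, and then use (14) and (19). The four terms of (18) are at most $\gamma$, $3\gamma$, $3\gamma$ and $\gamma$. By (4), every accepted ordering has gap at most $8d\gamma<\varepsilon$.

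**Step 7: sampling error.** Let $\Gamma(\mathbf t)$ be the average, over ordered $m$-tuples of distinct observations, of
$$\mathbf 1\{\text{collision}\}\exp\Big(i\sum_{k=1}^mt_kX_j^{(k)}\Big).$$
Its mean is $\hat\Lambda(\mathbf t)\sum_cP_c^m$. Disjoint tuples are independent. A fraction $O(n^{-k})$ of the pairs of tuples share $k\ge1$ observations, and their covariance is at most $\sum_cP_c^{2m-k}+(\sum_cP_c^m)^2\le Cv^{2m-k-1}$ in modulus. Hence, uniformly in $\mathbf t$,
$$\frac{\operatorname{Var}\Gamma(\mathbf t)}{(\mathbf E\Gamma(0))^2}\le C\sum_{k=1}^mn^{-k}v^{1-k}\le C\sum_{k=1}^m\big(nv^{1-1/m}\big)^{-k}.\tag{20}$$
The empirical collision law has characteristic function $\Gamma(\mathbf t)/\Gamma(0)$, and
$$\Big|\frac{\Gamma(\mathbf t)}{\Gamma(0)}-\hat\Lambda(\mathbf t)\Big|\le\frac{|\Gamma(\mathbf t)-\mathbf E\Gamma(\mathbf t)|+|\Gamma(0)-\mathbf E\Gamma(0)|}{\mathbf E\Gamma(0)}.$$
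Integrate the square over $\mathbf t$ and apply Markov's inequality. The probability that there is no collision, or that the error in $\operatorname{Shape}$ exceeds $\eta_2/2$, is at most $CK^{1-1/m}/n$. The bound (20) with pairs, on the two grids of $\operatorname{Rough}$, gives failure probability $CK^{1/2}/n$ for that statistic. A union bound over $(j,S)$ completes the proof. ∎

## Appendix D. Gaussian noise and pruning of the DAG

Here $|f_i|\le B$ and $m=2$. By compactness, fix $t\in(0,1/B]$ such that $|\hat g(t)|\ge1/2$ for all $g\in\mathcal N$.

**A pair statistic.** Let $S$ consist of non-descendants of $j$. Then $u_c=g_j*\nu_c$, with $\nu_c$ defined as in Step 4, and
$$\hat\Lambda(t,-t)=|\hat g_j(t)|^2\,\big(1-H(j\mid S)\big),\qquad H(j\mid S)=\sum_cw_c\big(1-|\hat\nu_c(t)|^2\big).$$
If $\mathrm{PA}_j\subseteq S$, then (12), (14) and $|\hat g_j(t)|^2-|\hat u_c(t)|^2\le2\inf_a\|u_c-\tau_ag_j\|_1$ give $H\le C\xi(h)$.

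In the other direction, $1-\cos y\ge y^2/4$ for $|y|\le2$, so $1-|\hat\nu_c(t)|^2\ge t^2\operatorname{Var}(\nu_c)/2$. By (14), a small $H$ makes $\sum_cP_c\operatorname{Var}(\nu_c)$ small, uniformly in $h$. By (3) there is therefore $\eta>0$, independent of $h$, such that $H\le\eta$ implies:

$(\ast)$ Replacing $f_j$ by its conditional mean given the cell of $\mathbf X_S$ changes $p$ by less than $\varepsilon$ in $L^1$.

Choose $h$ with $C\xi(h)\le\eta/4$. By (20), $O(K^{1/2})$ samples estimate $H$ within $\eta/4$, provided that $|\hat g_j(t)|^2$ is known to a sufficient constant accuracy. Thresholding at $\eta/2$ then accepts whenever $\mathrm{PA}_j\subseteq S$, and acceptance implies $(\ast)$.

**Upper bound in Theorem 1(c).** The law of $X_j$ is $N(0,\sigma_j^2)*\mu$ for some $\mu$ on $[-B,B]$. The map $(\sigma^2,\mu)\mapsto N(0,\sigma^2)*\mu$ is injective, since two different variances would make one compactly supported law a Gaussian convolution of the other. It is also continuous on a compact set, so its inverse is uniformly continuous. A minimum distance estimator thus finds $\sigma_j^2$, and with it $|\hat g_j(t)|^2=e^{-\sigma_j^2t^2}$, to any fixed accuracy and confidence from $O(1)$ samples.

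Start with $S=\emptyset$, and repeatedly append a node $j\notin S$ that passes the test. Suppose that $S$ is closed under taking parents. Then it contains no descendant of a node outside it, and some node has all its parents in $S$ and passes. For any node $j$ that passes, the modified model in $(\ast)$ admits the ordering that lists $S$, then $j$, then the remaining nodes in topological order. This ordering has gap less than $\varepsilon$, so separation forces $\mathrm{PA}_j\subseteq S$. By induction the output is topological. ∎

**Pruning.** Let the noise class be arbitrary. Suppose that $p$ is at $L^1$ distance at least $\varepsilon$ from every ANM whose graph lacks an edge of $\mathcal G$. Given a topological ordering and a small enough $h$, the statistic $\hat\Lambda(t,-t)$ for $S=S_j$ estimates $|\hat g_j(t)|^2$ to the accuracy needed. By $(\ast)$, the test for $S_j\setminus\{i\}$ then accepts exactly when $i\notin\mathrm{PA}_j$. Together with Theorem 5, this recovers the whole graph from $O(K^{3/4})$ samples.
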